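# Competitive Propagation with Two and Three Products: Rapid Mixing, Universality and Hardness of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-social model of Mei and Bullo, each member of an undirected social network may switch product spontaneously, and otherwise may imitate a neighbor. We study the exact Markov chain and show that its worst-case behavior changes completely between two and three products. With two products, a fixed primitive product-conversion matrix and open-mindedness bounded away from 0 and 1, the chain mixes in $O(\log n)$ steps on every network.

With three products the chain is universal. Fix a product-conversion matrix from an explicit family, a continuous vector field on a cube, and an accuracy. We construct bounded-degree networks on which the rescaled market shares of designated communities follow that vector field to the given accuracy, with high probability, for an exponentially long time or until they leave the cube. This requires a suitable initial configuration and open-mindedness close enough to 1, but all individuals may be identical. Consequently, for all fixed rational parameters in a nonempty open set, approximating the adoption probabilities within a small fixed error, at a time given in binary, is PSPACE-complete.

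**Keywords:** competitive propagation, Markov chain, independence approximation, mixing time, universality, computational complexity

## 1 Introduction

*a) Motivation and problem description:* Mei and Bullo [1] describe the competition of $R$ products among $n$ individuals by two mechanisms: imitation of a neighbor (social conversion) and spontaneous switching (self conversion). Their models are Markov chains with $R^n$ states. The quantity of interest is the probability $p_{ir}(t)$ that individual $i$ holds product $r$ at time $t$. They study it through an independence approximation, the network competitive propagation model (NCPM).

When social conversion comes first, a node's transition probabilities are affine in the indicators of the current states, so the NCPM is in fact exact. When self conversion comes first, the chance of imitating depends on the product held, and the equations for $p_{ir}(t)$ do not close. For this order, [1] proves convergence of the NCPM for two products under parameter restrictions, and conjectures it for more products. Behind that conjecture lie two questions about the chain itself. Does the market quickly forget its initial state? Can $p_{ir}(t)$ be predicted efficiently? We determine the number of products at which the answers change.

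*b) Literature review:* If the chance of imitating does not depend on the product, the chain is a kind of noisy voter model, a class whose mixing has been studied in detail [2, 3]. State-dependent imitation is much less understood; see [4] for two opinions. In evolutionary graph theory, fixation probabilities for two types with constant fitness on undirected graphs can be approximated efficiently [5], whereas frequency-dependent fitness leads to PSPACE-completeness [6]. PSPACE-completeness is also known for deterministic majority dynamics on directed graphs [7] or with block-sequential updates [8]. Smale [9] realized arbitrary dynamics in competition equations with freely chosen interaction terms. Our setting has no thresholds, payoffs, edge directions, edge weights or update schedule with which to program.

Several ingredients of our proofs are borrowed. The two-product argument is a weighted coupling in the style of [10], with degree weights as in the voter martingale of [11]. That small correlations or fluctuations can create a slow drift along a neutral direction is familiar from [12, 13]. Approximating a vector field with a layer of auxiliary units follows the neural-network literature [14, 15]. Simulating machines by differential equations is also classical; see [16].

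*c) Contribution:* First, with two products the chain mixes rapidly on every network (Theorem 1). The same proof removes the restrictions on open-mindedness from the global stability result of [1].

Second, with three products the choice of network can program any continuous vector field (Theorem 2). The proof rests on two findings. Correlations between a node and its degree-one neighbors amplify a period-two oscillation, an effect that needs the third product. Also, suitable mixtures of undirected edges transmit small changes of this oscillation in one direction only.

Third, three products allow exponential mixing times (Corollary 8) and make prediction PSPACE-complete for fixed parameters and identical individuals (Theorem 9).

The three-product results are worst-case statements. They use constructed networks, prescribed initial configurations, conversion matrices near an explicit family, and open-mindedness close to 1. They concern the chain, and do not decide the conjecture of [1] about the NCPM.

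*d) Organization:* Section 2 defines the model. Sections 3 and 4 treat two and three products. Section 5 proves hardness of prediction, and Section 6 concludes.

## 2 Model Description and Notations

*a) Social network:* A network is a connected, undirected, unweighted graph on $n\ge2$ nodes, without loops. Node $i$ has degree $N_i$ and open-mindedness $\alpha_i\in(0,1)$. The row-normalized adjacency matrix is $\tilde A=(\tilde a_{ij})$.

*b) Product adoption:* Node $i$ holds product $D_i(t)\in\{1,\dots,R\}$. The product-conversion matrix $\Delta=(\delta_{rs})$ is row-stochastic, and $\Delta^\circ$ is $\Delta$ with its diagonal set to zero.

**Assumption (Self-social chain [1]).** Given $D(t)$, the nodes update simultaneously and independently. If $D_i(t)=r$, then $D_i(t+1)=s$ with probability
$$\Delta^\circ_{rs}+\delta_{rr}\Big((1-\alpha_i)\mathbf 1\{s=r\}+\alpha_i\sum_j\tilde a_{ij}\mathbf 1\{D_j(t)=s\}\Big).\tag{1}$$

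With $\boldsymbol\delta=(\delta_{11},\dots,\delta_{RR})^\top$, the corresponding NCPM is
$$P(t+1)=P(t)\Delta-\operatorname{diag}(\boldsymbol\alpha)P(t)\operatorname{diag}(\boldsymbol\delta)+\operatorname{diag}(\boldsymbol\alpha)\operatorname{diag}(P(t)\boldsymbol\delta)\tilde AP(t).\tag{2}$$

*c) Product-conversion graphs:* We use the following three-product family.

**Definition (Ladder).** A *ladder* is a matrix
$$\Delta=\begin{bmatrix}1-b_1&b_1&0\\ a\nu_1&1-a&a\nu_3\\0&b_3&1-b_3\end{bmatrix},\qquad b_1\ne b_3,\quad a>b:=\nu_1b_1+\nu_3b_3,$$
where $a,b_1,b_3,\nu_1,\nu_3\in(0,1)$ and $\nu_1+\nu_3=1$. Parameters $(\Delta',\boldsymbol\alpha)$ are *$\sigma$-close* to the ladder if $\Delta'$ is entrywise within $\sigma$ of $\Delta$ and every $\alpha_i\ge1-\sigma$.

For example, the matrix with rows $(0.9,0.1,0)$, $(0.3,0.4,0.3)$, $(0,0.3,0.7)$ is a ladder. Close parameters include strictly positive matrices $\Delta'$.

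*d) Problem description:* The *share* of a node set $S$ is the fraction of its nodes holding product 2. Its expectation at time $t$ is $|S|^{-1}\sum_{i\in S}p_{i2}(t)$, where $p_{ir}(t)=\mathbb P[D_i(t)=r]$. The *prediction problem* asks for this number, given the network, $D(0)$, $S$, and $t$ in binary.

*e) Notations:* Distributions are row vectors, and $e_r$ is the point mass at product $r$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm.

## 3 The Self-social Chain with Two Products

**Theorem 1 (Rapid mixing for two products).** Let $R=2$ and $0<\delta_{12}+\delta_{21}<2$. Put
$$\kappa=\alpha_{\max}+(1-\alpha_{\max})\,|1-\delta_{12}-\delta_{21}|<1 .$$
On every network:

1. the law of $D(t)$ is within total variation distance $n^2\kappa^t/\alpha_{\min}$ of the unique stationary law;
2. the NCPM has a unique fixed point, which attracts every solution at rate $\kappa$.

For fixed $\Delta$ and fixed common $\alpha$, prediction within additive error $\eta$ therefore takes randomized time polynomial in the input length and $1/\eta$.

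*Proof.* Let $x\in\{0,1\}^n$ indicate product 2, and let $z=\tilde Ax$. By (1), node $i$ next holds product 2 with probability
$$h_i(x)=(1-\alpha_i)\big(\delta_{12}(1-x_i)+\delta_{22}x_i\big)+\alpha_i\big(z_i+\delta_{12}(1-x_i)(1-z_i)-\delta_{21}x_iz_i\big).$$
On $[0,1]^n$ the same formula is the NCPM map. Put $\mu(s)=\delta_{12}(1-s)+\delta_{21}s$. Then, for $i\neq j$,
$$\partial_jh_j=(1-\alpha_j)(1-\delta_{12}-\delta_{21})-\alpha_j\mu(z_j),\qquad \partial_jh_i=\alpha_i\tilde a_{ij}(1-\mu(x_i)).$$
The graph is undirected and $\mu$ is affine, so
$$\sum_{i\ne j}\frac{N_i}{\alpha_i}|\partial_jh_i|=\sum_{i\sim j}(1-\mu(x_i))=N_j(1-\mu(z_j)).$$
Adding the diagonal term gives $\sum_i(N_i/\alpha_i)|\partial_jh_i|\le\kappa N_j/\alpha_j$. Thus $h$ is a $\kappa$-contraction of the cube in the norm $\|x\|_*=\sum_i(N_i/\alpha_i)|x_i|$, which proves 2.

Run two copies of the chain, using a common uniform random variable for each node and step. From states $x,x'$ their expected next distance is $\|h(x)-h(x')\|_*\le\kappa\|x-x'\|_*$. Distinct configurations have distance between $1$ and $n^2/\alpha_{\min}$, which proves 1. For prediction it suffices to sample runs of length $\min\{t,O(\log(n/\eta))\}$. ∎

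## 4 The Self-social Chain with Three Products

### 4.1 Universality

Fix $L$ and a finite set $\mathcal F$ of continuous functions $[-1,1]^L\to\mathbb R$. An *$\mathcal F$-system* in $k$ variables is an equation
$$\dot z_i=f_i(z),\qquad i=1,\dots,k,$$
where each $f_i$ is a member of $\mathcal F$ applied to $L$ of the variables (repetitions allowed), and each variable occurs in at most $L$ of the $f_i$. Any continuous vector field on a cube is an example, with $L=k$. An *$\eta$-solution* is a Lipschitz path in $[-1,1]^k$ with $\|\dot z-f(z)\|\le\eta$ almost everywhere.

**Theorem 2 (Universality for three products).** For every ladder $\Delta$, every $\mathcal F$ and every $\eta\in(0,1/4)$, there are positive constants $\epsilon,\varrho,s_*,c,C$ with the following property.

For every $\mathcal F$-system in $k$ variables and every even $m\ge C$, there is a network with at most $Ckm$ nodes and degrees at most $C$, containing disjoint $m$-node sets $S_1,\dots,S_k$. For each $z^0\in[-\frac12,\frac12]^k$ it has an initial configuration for which the following holds, for all $\epsilon^2$-close parameters and all integers $T\ge1$.

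With probability at least $1-CkTe^{-cm}$, there is an $\eta$-solution $z$ with $\|z(0)-z^0\|\le\eta$, defined up to time $\epsilon T$ or until it reaches the boundary of the cube, such that the share $s_i(t)$ of $S_i$ satisfies
$$\Big|\frac{s_i(t)-s_*}{\varrho}-z_i(\epsilon t)\Big|\le\eta\tag{3}$$
for all $i$ and all even $t$ with $\epsilon t$ in the domain of $z$.

The network, and the configuration when $z^0\in\{\pm\frac12\}^k$, can be computed in time polynomial in $km$.

The constants do not depend on $k$, which is essential in Section 5. In Sections 4.2 and 4.3 we study the limiting rule with matrix $\Delta$ and all $\alpha_i=1$. Section 4.4 returns to the actual chain.

### 4.2 A neutral family of oscillations

Define functions of the product by $U_r=\mathbf 1\{r=2\}$ and $(Y_1,Y_2,Y_3)=(b_1-b,\,0,\,b_3-b)$. Then
$$\nu_1Y_1+\nu_3Y_3=0,\qquad v:=\nu_1Y_1^2+\nu_3Y_3^2>0 .$$
A distribution $p$ is determined affinely by its coordinates $(x,y)=(pU,pY)$. We write $(\bar x,\bar y)$ for the coordinates of a second distribution $q$. Put $\mu(x)=b+(a-b)x$ and $\psi(x,\bar x)=b(1-x)(1-\bar x)-ax\bar x$. The function $\psi$ is symmetric, and
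$$\psi(x,\bar x)=b(1-x)-\bar x\mu(x)=(1-x)\mu(\bar x)-a\bar x=\frac{ab-\mu(x)\mu(\bar x)}{a-b}.\tag{4}$$

A node with law $p$ that faces an independent neighbor with law $q$ has next law
$$B(p,q)=p\Delta^\circ+\phi(p)q,\qquad \phi(p)=\sum_rp_r\delta_{rr}=1-\mu(x)-y .$$
Since $\Delta^\circ U=b(1-U)+Y$ and $\Delta^\circ Y=0$, the coordinates of $B(p,q)$ are
$$\big(\bar x+\psi(x,\bar x)+y(1-\bar x),\ \ \phi(p)\bar y\big).\tag{5}$$
For two populations facing each other, we exchange the labels after each step and obtain the map $\mathcal T(p,q)=(B(q,p),B(p,q))$.

Let $\beta=(a-b)/2$. For $\xi\in[-1,1]$ define $\gamma(\xi)$ and $X(\xi)$ by
$$\gamma(\xi)=1-\sqrt{ab+\beta^2\xi^2},\qquad \mu(X(\xi))=1-\gamma(\xi)+\beta\xi .\tag{6}$$
Then $X'>0$, $X(-1)=0$, $X(1)=1$ and $X(\xi)-X(-\xi)=\xi$. By (4), $\psi(X(\xi),X(-\xi))=0$.

Let $\pi(\xi)$ be the distribution with coordinates $(X(\xi),0)$. By (5), every pair $(\pi(\xi),\pi(-\xi))$ is fixed by $\mathcal T$. It describes a period-two oscillation of signed amplitude $\xi$.

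**Lemma 3 (Attraction and an almost conserved quantity).** For distributions $p,q$ let
$$\xi=x-\bar x,\qquad \mathcal E=|\psi|+|y|+|\bar y|,\qquad I=x-\bar x-(xy-\bar x\bar y)/b .$$
Mark values at $\mathcal T(p,q)$ by $+$. With constants depending only on $\Delta$, and some $\kappa<1$:

1. $(p,q)=(\pi(\xi),\pi(-\xi))+O(\mathcal E)$ and $\mathcal T(p,q)=(p,q)+O(\mathcal E)$;
2. $|y^+|\le\kappa|y|$, $|\bar y^+|\le\kappa|\bar y|$ and $|\psi^+|\le\kappa|\psi|+|y|+|\bar y|$;
3. $I^+=I+O(\mathcal E^2)$.

*Proof.* By (5), $x^+=x+\psi+\bar y(1-x)$ and $y^+=\phi(q)y$, and symmetrically for the barred coordinates. Both partial derivatives of $\psi$ lie in $[-a,-b]$ on $[0,1]^2$. The points $(x,\bar x)$ and $(X(\xi),X(-\xi))$ differ by a multiple of $(1,1)$, so their distance is at most $|\psi|/(2b)$. This gives 1.

The bounds on $y^+,\bar y^+$ follow from $\phi\le\max_r\delta_{rr}<1$. The point $(x+\psi,\bar x+\psi)$ lies in $[0,1]^2$, because it is the value of $(x^+,\bar x^+)$ when $y=\bar y=0$. By the mean value theorem, the value of $\psi$ there is $\psi(x,\bar x)$ times a number in $[1-2a,1-2b]\subset(-1,1)$. The remaining displacement changes $\psi$ by at most $|y|+|\bar y|$. This gives 2.

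Finally, up to $O(\mathcal E^2)$,
$$I^+-I=\bar y\Big(1-x-\frac{\bar x\mu(x)}b\Big)-y\Big(1-\bar x-\frac{x\mu(\bar x)}b\Big).$$
By (4) this equals $(\bar y-y)\psi/b=O(\mathcal E^2)$. ∎

### 4.3 The effect of pendant nodes

Consider a *hub* in state $u$ that faces a population with law $q$, and a *pendant* in state $w$ that faces only the hub. Given $(u,w)$, they move independently with laws $B(e_u,q)$ and $B(e_w,e_u)$. Call this kernel $K_q$.

Every product $K_qK_{q'}$ has a column bounded below by $(\min_r\delta_{rr})^3/9$. Indeed, the hub can copy a most likely product of $q$ and then one of $q'$, while the pendant copies the hub in the second step. These products therefore contract total variation uniformly.

Let $\Pi_\xi$ be the unique stationary law of $K_{\pi(-\xi)}K_{\pi(\xi)}$, with expectation $\mathbb E_\xi$. It solves a nonsingular linear system with analytic coefficients, so it is analytic on $[-1,1]$. Its hub marginal is $\pi(\xi)$, and uniqueness gives $\Pi_\xi K_{\pi(-\xi)}=\Pi_{-\xi}$.

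In this subsection write $x=X(\xi)$ and $\bar x=X(-\xi)$. Define
$$A(\xi)=\mathbb E_\xi\big[\delta_{uu}(U_w-\bar x-\bar xY_w/b)\big],\qquad \Gamma(\xi)=A(-\xi)-A(\xi).\tag{7}$$
We will see that $\Gamma$ is the drift of the amplitude caused by pendants.

**Lemma 4 (Pendants amplify large oscillations).** The function $\Gamma$ is odd and analytic, $\Gamma(1)=0$, and $\Gamma(\xi)>0$ for all $\xi<1$ close enough to 1.

*Proof.* Each hub law $B(e_u,\pi(\pm\xi))$, restricted to $\{1,3\}$, is proportional to $(\nu_1,\nu_3)$. Hence under $\Pi_\xi$, given $w$ and given $u\ne2$, the state $u$ has law $\nu$. For any function $f$,
$$\mathbb E_\xi[Y_uf(U_u,w)]=0,\qquad \mathbb E_\xi[Y_u^2f(w)]=v\,\mathbb E_\xi[(1-U_u)f(w)].\tag{8}$$

Put $Z(\xi)=\mathbb E_\xi[\delta_{ww}(1-U_u)]$. In the step from $\Pi_{-\xi}$ to $\Pi_\xi$, formula (5) shows that the new $Y_w$ has conditional mean $\delta_{ww}Y_u$. The new $U_u$ has conditional mean $x+\psi(U_u,x)+Y_u(1-x)$. The two are conditionally independent, so (8) gives
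$$\mathbb E_\xi[Y_w]=0,\qquad \mathbb E_\xi[Y_wU_u]=v(1-x)Z(-\xi)\ge0 .\tag{9}$$

Next, $\delta_{uu}(U_w-\bar x)$ is the difference between the first coordinates of $B(e_u,e_w)$ and $B(e_u,\pi(-\xi))$. The latter has mean $\bar x$. By (5) and (8),
$$\mathbb E_\xi[\delta_{uu}(U_w-\bar x)]=\mathbb E_\xi U_w+\mathbb E_\xi\psi(U_u,U_w)-\bar x .$$
Applying (5) to the pendant gives
$$\mathbb E_{-\xi}U_w=x+\mathbb E_\xi\psi(U_u,U_w)+\mathbb E_\xi[Y_w(1-U_u)] .$$
Eliminate $\psi$, and put $\Sigma=\mathbb E_\xi U_w+\mathbb E_{-\xi}U_w-x-\bar x$, which is even in $\xi$. Using $\delta_{uu}=1-\mu(U_u)-Y_u$ and then (8), (9) and (4), we get
$$A(\xi)=\Sigma-\mathbb E_\xi\big[Y_w(1-U_u+\bar x\delta_{uu}/b)\big]=\Sigma+\frac{\mu(\bar x)}b\,\mathbb E_\xi[Y_wU_u]=\Sigma+\frac{av}b\,\bar xZ(-\xi).$$
Therefore
$$\Gamma(\xi)=\frac{av}b\big(xZ(\xi)-\bar xZ(-\xi)\big).\tag{10}$$
At $\xi=1$ we have $\bar x=0$ and $Z(1)=0$, so $\Gamma(1)=0$.

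Since $\delta_{ww}\ge1-a-Y_w$, equation (9) gives $Z(\xi)\ge(1-a)(1-x)$. At $\xi=1$ the pair alternates with certainty between $\{u=2,w\ne2\}$ and $\{u\ne2,w=2\}$, so $Z(-1)=1-a$. Also $\bar x/(1-x)=\mu(\bar x)/a\to b/a$ as $\xi\uparrow1$. Thus
$$\liminf_{\xi\uparrow1}\frac{\Gamma(\xi)}{1-x}\ge\frac{av}b(1-a)\Big(1-\frac ba\Big)>0 .\qquad∎$$

### 4.4 Derivation of the slow dynamics

A *blueprint* is a finite set $\mathcal B$ of blocks, with nonnegative numbers $g_j$ and $c^\pm_{jl}=c^\pm_{lj}$, where $c^+_{jj}=0$. It is *$M$-bounded* if all these numbers are at most $M$ and each block has nonzero coefficients with at most $M$ blocks. Its vector field is
$$F_j(\boldsymbol\xi)=g_j\Gamma(\xi_j)+\sum_l\big(c^+_{jl}J(\xi_j,\xi_l)+c^-_{jl}J(\xi_j,-\xi_l)\big),\qquad J(\xi,\zeta)=\gamma(\xi)\zeta-\gamma(\zeta)\xi .\tag{11}$$
We extend $F$ and $X$ to all real arguments by clipping each argument to $[-1,1]$.

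We use a theorem of Alon [17, Theorem 1.3]. For fixed $d'\ge3$ and all large even $m$, one can construct in polynomial time a $d'$-regular graph on $m$ nodes whose nontrivial eigenvalues have modulus at most $2\sqrt{d'-1}+1\le3\sqrt{d'}$. For $d'\le2$, any regular graph meets the bound $3\sqrt{d'}$. The adjacency matrix $A'$ then satisfies, for all $f,h\in[0,1]^m$ with averages $\bar f,\bar h$,
$$\big|m^{-1}f^\top A'h-d'\bar f\,\bar h\big|\le3\sqrt{d'} .\tag{12}$$
To *join* two $m$-node sets with degree $d'$ is to connect them according to $A'$. Joining a set to itself places the graph on that set.

Given $\epsilon$, let $d=\lceil\epsilon^{-4}\rceil$. Block $j$ has two *sides* $V_j^0,V_j^1$ of $m$ hubs each. The edges are as follows.

- Join $V_j^0$ to $V_j^1$ with degree $d$.
- Join sides of blocks $j$ and $l$ having opposite superscripts with degree $\lfloor\epsilon dc^+_{jl}\rfloor$.
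- Join sides of blocks $j$ and $l$ having equal superscripts with degree $\lfloor\epsilon dc^-_{jl}\rfloor$.
- Attach $\lfloor\epsilon dg_j\rfloor+1$ pendants of degree one to each hub of block $j$.

For small $\epsilon$, each block is connected by the eigenvalue bound. If the whole graph is not, connect its components in a chain by single edges between hubs.

The *pair law* of a side is the empirical distribution of (hub state, pendant state) over its pendants. Any law can be matched entrywise within $1/m$, by giving all pendants of each hub a common state.

**Proposition 5 (Slow dynamics of the exact chain).** For each ladder and each $M$ there is a $C_0$ with the following property. Take an $M$-bounded blueprint, $\epsilon\le1/C_0$, an even $m\ge m_0(\epsilon)$, $\epsilon^2$-close parameters and $\boldsymbol\xi^0\in[-1,1]^{\mathcal B}$. Suppose the initial pair laws of $V_j^0$ and $V_j^1$ are entrywise within $\epsilon$ of $\Pi_{\xi_j^0}$ and $\Pi_{-\xi_j^0}$. Let $x_j(t)$ be the share of $V_j^{t\bmod2}$.

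With probability at least $1-36|\mathcal B|Te^{-2\epsilon^4m}$, there is a Lipschitz path $\Xi$ on $[0,\epsilon T]$ such that
$$\|\Xi(0)-\boldsymbol\xi^0\|\le C_0\epsilon,\qquad \|\dot\Xi-F(\Xi)\|\le C_0\epsilon\ \text{ a.e.},\qquad |x_j(t)-X(\Xi_j(\epsilon t))|\le C_0\epsilon$$
for all $j$ and all $t\le T$.

*Proof.* All implied constants depend only on $\Delta$ and $M$. At time $t$, let $p^j,\Pi^j$ be the empirical hub law and the pair law of $V_j^{t\bmod2}$. Let $q^j,\bar\Pi^j$ be those of the other side.

*Step 1: one transition.* From every configuration, the conditional expectations at the next step satisfy
$$\begin{aligned}p^j(t+1)={}&B(q^j,p^j)+\epsilon\,\phi(q^j)\sum_l\big(c^+_{jl}(p^l-p^j)+c^-_{jl}(q^l-p^j)\big)\\&+\epsilon g_j\sum_{u,w}\bar\Pi^j_{uw}\delta_{uu}(e_w-p^j)+O(\epsilon^2),\end{aligned}\tag{13}$$
$$\Pi^j(t+1)=\bar\Pi^jK_{p^j}+O(\epsilon).\tag{14}$$
The same formulas hold with $(p,\Pi)$ and $(q,\bar\Pi)$ exchanged.

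To see this, replace the parameters by $(\Delta,\mathbf 1)$ and ignore the connecting edges. This changes each node's transition probabilities by $O(\epsilon^2)$. The additional joins and the pendants supply fractions $\epsilon c^\pm_{jl}+O(\epsilon^2)$ and $\epsilon g_j+O(\epsilon^2)$ of a hub's neighbors. The remaining neighbors come from the degree-$d$ join.

Now apply (12) to each join, with $f$ the hubs' imitation probabilities and $h$ the indicator of a product. After division by the hub degree, the error is at most $3/\sqrt d\le3\epsilon^2$. This gives (13). For (14), keep only the degree-$d$ join, at a cost of $O(\epsilon)$. Then multiply each entry of $f$ by the average probability that the pendants of that hub move to a specified product, and apply (12) again.

Given the configuration, each entry of a new pair law is an average of $m$ independent $[0,1]$-valued variables, one per hub. By Hoeffding's inequality it deviates from its mean by more than $\epsilon^2$ with probability at most $2e^{-2\epsilon^4m}$. There are 18 entries per block, and hub laws are marginals of pair laws. So, with the stated probability, (13) and (14) hold for the realized values at all times $t<T$. We work on this event.

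*Step 2: staying near the family.* By (13), each pair $(p^j,q^j)$ evolves by $\mathcal T$ up to $O(\epsilon)$. Lemma 3(2) gives $y,\bar y=O(\epsilon)$, and then $\psi=O(\epsilon)$, uniformly in time. Put $\xi_j=x_j-\bar x_j$. By Lemma 3(1),
$$(p^j,q^j)=(\pi(\xi_j),\pi(-\xi_j))+O(\epsilon),\qquad \xi_j(t+1)-\xi_j(t)=O(\epsilon).$$
Hence (14) gives $\Pi^j(t+2)=\Pi^j(t)K_{\pi(-\xi_j)}K_{\pi(\xi_j)}+O(\epsilon)$. This kernel is a uniform contraction, its stationary law is Lipschitz in $\xi_j$, and the distance from that law is $O(\epsilon)$ at times 0 and 1. Thus $\Pi^j=\Pi_{\xi_j}+O(\epsilon)$ at all times. Likewise $\bar\Pi^j=\Pi_{-\xi_j}+O(\epsilon)$.

*Step 3: the drift.* Let $I_j=I(p^j,q^j)=\xi_j+O(\epsilon)$. By Lemma 3(3), the map $\mathcal T$ changes $I_j$ by $O(\epsilon^2)$. Up to another $O(\epsilon^2)$, we may evaluate the order-$\epsilon$ terms of (13) on the family, where
$$dI=(dx-x\,dy/b)-(d\bar x-\bar x\,d\bar y/b).$$
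By (7), the pendant terms contribute $\epsilon g_j\Gamma(\xi_j)$. The coefficient of $\epsilon c^+_{jl}$ is
$$(\gamma(\xi_j)+\beta\xi_j)\big(X(\xi_l)-X(\xi_j)\big)-(\gamma(\xi_j)-\beta\xi_j)\big(X(-\xi_l)-X(-\xi_j)\big),$$
which equals $J(\xi_j,\xi_l)$ by (6). For $c^-_{jl}$, replace $\xi_l$ by $-\xi_l$. Therefore
$$I_j(t+1)-I_j(t)=\epsilon F_j(\boldsymbol\xi(t))+O(\epsilon^2).$$
Set $\Xi_j(\epsilon t)=I_j(t)$ and interpolate linearly. The claims follow because $F$ is bounded and Lipschitz in the maximum norm, uniformly in $|\mathcal B|$. ∎

### 4.5 Programming the slow dynamics

It remains to choose the blueprint. We need to control a block's own dynamics, and to make one block influence another without feedback.

Let $\Theta(\xi)=\Gamma(\xi)/(\xi\gamma(\xi))$. By Lemma 4 and the mean value theorem, there is $\zeta_*\in(0,1)$ with $\Theta(\zeta_*)>0>\Theta'(\zeta_*)$. A *reference block* has $g_j=K$ and $c^-_{jj}=K\Theta(\zeta_*)/2$. These terms give it the velocity
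$$K\xi\gamma(\xi)\big(\Theta(\xi)-\Theta(\zeta_*)\big),\tag{15}$$
which holds it near $\zeta_*$ when $K$ is large.

Let $\mathcal C$ be the cone of nonnegative combinations of $\Gamma$ and $J_\pm=J(\cdot,\pm\zeta_*)$. Using pendants and a reference block held at $\zeta_*$, we can add any member of $\mathcal C$ to a block's velocity.

**Lemma 6 (Control of a single block).** There are a nonempty open interval $\mathcal I\subset(0,1)$ and a sign $\varsigma$ such that, for every $\xi\in\mathcal I$:

1. some $H\in\mathcal C$ has $H(\xi)=H'(\xi)=0$ and $\varsigma H''(\xi)>0$;
2. every pair of real numbers equals $(H(\xi),H'(\xi))$ for some $H\in\mathcal C$.

*Proof.* The functions $J_\pm$ have the same span as $\gamma$ and the identity, whose Wronskian is $\gamma-\xi\gamma'>0$. So for each $\xi$ there is a unique function
$$H_\xi=\Gamma+t_+(\xi)J_++t_-(\xi)J_-$$
whose value and derivative vanish at $\xi$. The coefficients $t_\pm$ are continuous.

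By Lemma 4, $\Gamma(\xi)/\xi$ attains a positive maximum $\lambda$ over $[0,1]$ at some $\hat\xi<1$. The function
$$\Gamma(\xi)-\lambda\xi=\Gamma+\frac{\lambda}{2\gamma(\zeta_*)}(J_++J_-)$$
vanishes with its derivative at $\hat\xi$, also when $\hat\xi=0$. Thus $t_\pm>0$ near $\hat\xi$.

The analytic functions $\gamma$, $\xi$ and $\Gamma$ are linearly independent: the first is even, the others are odd, and $\Gamma$ is nonzero but vanishes at 1. Their Wronskian therefore vanishes identically on no interval. Moreover,
$$W(J_+,J_-,\Gamma)(\xi)=H_\xi''(\xi)\,W(J_+,J_-)(\xi).$$
Choose $\mathcal I$ near $\hat\xi$ on which this is nonzero. This proves 1.

For 2, match the prescribed pair by a real combination of $J_\pm$. Then add a large multiple of $H_\xi$ to make all coefficients nonnegative. ∎

A *link* between two blocks is a choice of their coefficients $c^\pm$. Several links between the same blocks are added. Given base points for the two blocks, the *gain into* one block is the derivative of the link's term in its velocity with respect to the other block's position.

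**Lemma 7 (One-way links).** Let the first and second blocks have base points $\xi,\zeta\in(0,1)$, and let $s\neq0$.

1. Some link has gain $s$ into the first block and gain $O(|s|)$ into the second.
2. If $s(\xi-\zeta)>0$, some link has gain $s$ into the first block and gain $0$ into the second.

*Proof.* Write $c^\pm=c(1\pm\sigma)/2$ with $c\ge0$ and $|\sigma|\le1$. By (11) the two gains are
$$c\big(\sigma\gamma(\xi)-\xi\gamma'(\zeta)\big),\qquad c\big(\sigma\gamma(\zeta)-\zeta\gamma'(\xi)\big).$$
By (6), $|\gamma'|\le\beta$ and $\gamma\ge\beta+1-a$. For 1, take $\sigma=\operatorname{sign}s$ and scale $c$.

For 2, take $\sigma=\zeta\gamma'(\xi)/\gamma(\zeta)\in(-1,1)$. The second gain vanishes, and the first equals
$$\frac{c\,\xi\zeta}{\gamma(\zeta)}\big(\chi(\xi)-\chi(\zeta)\big),\qquad \chi(\xi)=\frac{\gamma(\xi)\gamma'(\xi)}{\xi}=\beta^2\Big(1-\frac1{\sqrt{ab+\beta^2\xi^2}}\Big).$$
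The function $\chi$ is strictly increasing on $(0,1)$, so a suitable $c>0$ gives gain $s$. ∎

**Proof of Theorem 2.**

*Step 1: approximation by square roots.* Consider the functions $\sqrt{1+\mathbf w\cdot z}$ on $[-1,1]^L$, with $\|\mathbf w\|_1\le\frac12$. Their closed span contains all derivatives at $t=0$ of $\sqrt{1+t\,\mathbf w\cdot z}$. These are nonzero multiples of the powers of $\mathbf w\cdot z$, which span the polynomials. The span is therefore dense in the continuous functions.

Approximating each member of $\mathcal F$ once, we obtain
$$\Big|f_i(z)-\sum_h\lambda_{ih}\sqrt{\ell_{ih}(z)}\Big|\le\frac\eta4,\qquad \ell_{ih}(z)=1+\sum_j\ell_{ihj}z_j\in[\tfrac12,\tfrac32],$$
with all $\lambda_{ih}\neq0$. The numbers of terms and their coefficients are bounded independently of $k$.

*Step 2: the blueprint.* Fix $\xi_-<\xi_*<\xi_+$ in $\mathcal I$. We use a large constant $\Lambda$, a small $\theta$ of sign $-\varsigma$, and a small $\rho>0$.

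Create a *visible* block $i$ with base point $\xi_*$ for each variable. Create a *hidden* block $(i,h)$ for each square root. Its base point is $\xi_-$ if $\lambda_{ih}/\theta>0$, and $\xi_+$ otherwise. Write the positions of these blocks as
$$\xi_i=\xi_*+\rho z_i,\qquad \xi_{ih}=\xi_\pm+\rho\theta\,\omega_{ih}.$$
By Lemma 7, add the following links.

- Link $i$ and $(i,h)$, with gain $\lambda_{ih}/\theta$ into $i$ and gain 0 into $(i,h)$.
- For each $\ell_{ihj}\ne0$, link $(i,h)$ and $j$, with gain $\theta\Lambda\ell_{ihj}$ into $(i,h)$ and gain $O(|\theta|\Lambda)$ into $j$.

With the other blocks frozen at their base points, the link terms of a block are a function of its own position. By Lemma 6(2), add a member of $\mathcal C$ that cancels the value and derivative of this function at the base point.

Give each hidden block two more members of $\mathcal C$. The first is $\rho|\theta|\Lambda$ times a fixed member with value $\operatorname{sign}\theta$ and derivative 0 at the base point. The second is the multiple of the function in Lemma 6(1) with second derivative $-2\Lambda/(\rho\theta)$, a number of sign $\varsigma$.

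Give each visible and hidden block its own reference block to implement these terms. If the references are at $\zeta_*$, Taylor expansion of (11) on $\|z\|\le1$, $\|\omega\|\le2$ gives
$$\begin{aligned}\dot z_i&=\sum_h\lambda_{ih}\omega_{ih}+O(\Lambda\theta^2)+O_{\Lambda,\theta}(\rho),\\ \dot\omega_{ih}&=\Lambda\big(\ell_{ih}(z)-\omega_{ih}^2\big)+O_{\Lambda,\theta}(\rho).\end{aligned}\tag{16}$$
The errors are uniform in $k$, since each block has boundedly many links.

*Step 3: the hidden blocks track the square roots.* Suppose a path satisfies (16) with total error at most $\eta/4$ in each equation. Put $\tilde\omega=\omega_{ih}-\sqrt{\ell_{ih}(z)}$. Then
$$\Big|\dot{\tilde\omega}+\Lambda\big(\omega_{ih}+\sqrt{\ell_{ih}(z)}\big)\tilde\omega\Big|\le C_1,$$
where $C_1$ depends only on Step 1. While $|\tilde\omega|\le\frac12$, we have $|\omega_{ih}|<2$ and $\omega_{ih}+\sqrt{\ell_{ih}}>\frac12$.

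Choose $\Lambda$ so that $2C_1/\Lambda\le\frac14$ and $(2C_1/\Lambda)\sum_h|\lambda_{ih}|\le\eta/4$. The bounds $|\tilde\omega|\le2C_1/\Lambda$ are then preserved as long as $z$ stays in the cube. If they hold initially, $z$ is an $\eta$-solution.

*Step 4: the remaining constants.* Choose $|\theta|$, and then $\rho$, so small that the total error in each line of (16) is at most $\eta/12$. Put $s_*=X(\xi_*)$ and $\varrho=\rho X'(\xi_*)$. For small $\rho$ we also have $|X(\xi_*+\rho z)-s_*-\varrho z|\le\varrho\eta/2$ when $|z|\le1$.

Next choose a small interval around $\zeta_*$ on which $\Theta'<0$, such that moving the references within it changes (16) by at most $\eta/12$. The link terms acting on a reference are bounded independently of $K$. So for large $K$, the term (15) confines it to this interval, even under an additional velocity error of 1.

The blueprint now has $O(k)$ blocks and is $M$-bounded, with $M$ independent of $k$. Apply Proposition 5 with $S_i=V_i^0$, starting from $z=z^0$, $\omega_{ih}=\sqrt{\ell_{ih}(z^0)}$, and references at $\zeta_*$. Choose $\epsilon$ last, so small that the errors $C_0\epsilon$, after rescaling,

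- add at most $\eta/12$ to each line of (16) and at most 1 to the velocity of a reference;
- leave the initial point within the bounds required for $z$, $\tilde\omega$ and the references;
- add at most $\eta/2$ to (3).

Step 3 then gives the asserted $\eta$-solution, and (3) holds.

Every degree, and every initial pair law for $z^0\in\{\pm\frac12\}^k$, is determined by one of finitely many local patterns. The degrees and sufficiently accurate rational approximations of the laws can thus be stored in a fixed table. With [17], the construction takes polynomial time. ∎

### 4.6 Interpretations of Theorem 2

**Corollary 8 (Lock-in and slow cycles).** For every ladder and all sufficiently close parameters, there are arbitrarily large bounded-degree networks with mixing time $e^{\Omega(n)}$. There are others on which, from a suitable configuration and with probability $1-e^{-\Omega(n)}$, the even-time shares of two communities circle in a fixed annulus for $e^{\Omega(n)}$ steps.

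*Proof.* Take $\eta=1/100$ and $T=\lfloor e^{cm/2}\rfloor$. For $\dot z=(\frac14-z^2)z$, an $\eta$-solution starting within $\eta$ of $\pm\frac12$ stays in $\pm[\frac14,\frac34]$. By (3), the two corresponding initial configurations give disjoint ranges of shares at all even times up to $T$, with probability $1-e^{-\Omega(m)}$. Since $n=\Theta(m)$, the first claim follows.

For the second, use $\dot z=(\frac14-\|z\|_2^2)z+(-z_2,z_1)$ with $z^0=(\frac12,0)$. Its $\eta$-solutions stay in $\frac14\le\|z\|_2\le\frac34$ and have angular speed at least $0.9$. ∎

*a) The role of the third product:* By (10), the amplification is proportional to the variance $v$. If $b_1=b_3$, products 1 and 3 can be merged, and $\Gamma$ vanishes. When $b_1\ne b_3$, a pendant that copied product 1 or 3 carries information about how likely its hub was to switch. This is the correlation (9), which the independence approximation discards.

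*b) What the NCPM predicts:* Suppose $\Delta$ is primitive and all $\alpha_i=\alpha$. Put $Q=\Delta-\alpha\operatorname{diag}(\boldsymbol\delta)$, which is primitive and substochastic. Iterating (2) gives
$$P(t)=\sum_{j=0}^tC_j(t)P(0)Q^j,$$
where $C_j(t)$ is nonnegative with row sums at most $\binom tj\alpha^{t-j}$. The terms with bounded $j$ vanish as $t\to\infty$. By the Perron–Frobenius theorem, every row of $P(t)$ converges to the normalized left Perron vector of $Q$, uniformly over networks and initial conditions. With identical individuals, the NCPM therefore shows neither phenomenon of Corollary 8.

*c) More products:* Split product 3 into copies that convert to products 1 and 2 as it does, and never into one another. Merging the copies recovers the three-product chain. The phenomena of this section and the next therefore occur for every $R\ge3$.

## 5 Complexity of Prediction

**Theorem 9 (Prediction is PSPACE-complete for three products).** For every ladder there are constants $\sigma,C>0$ and rationals $s_0<s_1$ with the following property. Fix any rational matrix $\Delta'$ and rational common open-mindedness $\alpha<1$ that are $\sigma$-close to the ladder. Then this promise problem is PSPACE-complete.

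*Given a network with degrees at most $C$, an initial configuration, a node set $S$ and a time $t$ in binary, decide whether the expected share of $S$ at time $t$ is at most $s_0$ or at least $s_1$.*

In particular, unless $\mathrm P=\mathrm{PSPACE}$, no deterministic polynomial-time algorithm approximates all $p_{ir}(t)$ within the fixed error $(s_1-s_0)/3$.

*Proof.* *Membership.* Each entry of the $3^n\times3^n$ transition matrix is computable in polynomial time. Compute entries of its $t$-th power recursively by repeated squaring, rounding down to $r$ bits. Each of the $O(\log t)$ levels at most doubles the error in the maximum row-sum norm and adds $3^n2^{-r}$. So $r=O(n+\log t)$ suffices, and the recursion uses polynomial space.

*Step 1: a machine that flips one bit at a time.* Fix a deterministic one-tape machine with binary alphabet that decides a PSPACE-complete language within a polynomially long tape. We may assume that its head moves at every step and that it halts in the first cell.

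For each cell $j$, use a tape bit, a head bit $(j,q)$ for each state $q$, and a flag $(j,q,s)$ for each nonhalting state $q$ and symbol $s$. Suppose that in state $q$, reading $s$ at cell $j$, the machine writes $s'$, enters state $q'$ and moves to cell $j'$. Two rules declare bits *enabled*.

- Flag $(j,q,s)$ is enabled if head bit $(j,q)$ is on, cell $j$ contains $s$, and no flag in cells $j-1,j,j+1$ is on.
- While that flag is on, consider three conditions in order: head bit $(j,q)$ is off; cell $j$ contains $s'$; head bit $(j',q')$ is on. The bit in the first false condition is enabled. If all three hold, the flag itself is enabled.

Start from the input configuration with all flags off, and repeatedly flip the enabled bit. Exactly one bit is enabled until the machine halts, and none afterwards. No bit flips twice in succession. If there are $k$ bits, there are fewer than $2^k$ flips, since no state repeats. At the end, the head bit of the accepting state in the first cell gives the answer. Each rule involves only adjacent cells.

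*Step 2: a robust differential equation.* Represent off and on by the signs $-1$ and $+1$. For a sign vector $\mathbf b$, let
$$\Phi_i(\mathbf b)=\begin{cases}-\mathbf b_i/100&\text{if bit $i$ is enabled},\\ \mathbf b_i/2&\text{otherwise.}\end{cases}$$
Extend $\Phi_i$ multilinearly, and consider
$$\dot z_i=\Phi_i\big(\operatorname{clip}(10^4z)\big)-z_i ,$$
where each coordinate is clipped to $[-1,1]$. This is an $\mathcal F$-system for a fixed $\mathcal F$.

Take $\eta=10^{-3}$, and let $z^0$ be half the initial sign vector. Every $\eta$-solution starting within $\eta$ of $z^0$ satisfies $\|z\|\le\frac12+\eta$ and $\|\dot z\|\le2$.

Call a point *ready* if all $|z_j|\ge10^{-4}$, its signs form a state of the computation, and the enabled bit $i$, if any, has $|z_i|\ge\frac18$. The initial point is ready. From a ready point, until $|z_i|$ reaches $10^{-4}$,
$$-|z_i|-0.011\le\frac{d|z_i|}{d\tau}\le-|z_i|-0.009,\qquad \frac{d|z_j|}{d\tau}\ge0.499-|z_j|\quad(j\ne i).$$
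This phase lasts between 1 and 112 time units. At its end all other coordinates have modulus above $\frac14$.

While $|z_i|\le10^{-4}$ and the other coordinates stay outside that range, $\Phi_i$ is a convex combination of $-\mathbf b_i/100$ and $-\mathbf b_i/2$. This holds because bit $i$ is not enabled after its flip. So $z_i$ crosses the range at speed at least $0.008$, in at most $0.025$ time units. The other coordinates move by at most $0.05$ meanwhile, so they keep modulus above $\frac18$. The resulting point is ready and encodes the next state.

By induction, from time $120\cdot2^k$ onward, the answer coordinate is at least $\frac14$ if the machine accepts and at most $-\frac14$ if it rejects.

*Step 3: the network.* Apply Theorem 2 to this $\mathcal F$ and $\eta$, and put $\sigma=\epsilon^2$. The constants do not depend on the input. Take an even $t=O(2^k)$ with $\epsilon t\ge120\cdot2^k$. Take an even $m=O(k)$, at least $C$, with $Ckte^{-cm}\le\varrho/10$. Let $S$ be the set representing the answer coordinate.

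The instance is constructed in polynomial time. By (3), its expected share is at least $s_*+\varrho/8$ if the machine accepts and at most $s_*-\varrho/8$ otherwise. Any rationals $s_0<s_1$ between these two values complete the proof. ∎

## 6 Conclusion

For the exact self-social chain on undirected networks, the worst-case threshold lies between two and three products. With two products and fixed nondegenerate parameters, the market forgets its initial state in logarithmic time on every network. With three products and parameters close to a ladder, identical individuals on a suitable bounded-degree network can follow a prescribed differential equation or carry out a polynomial-space computation. For the same parameters, the independence approximation predicts convergence to a single limit.

Three questions remain. Theorem 9 concerns a prescribed initial configuration and time, and leaves open the complexity of the stationary distribution. The required closeness of the open-mindedness to 1 and the gap $s_1-s_0$ are not quantified. Finally, it would be useful to characterize the product-conversion matrices for which the chain mixes rapidly on every network.
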